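\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\alg}{{\tt CombLinBid}}
\newcommand{\oracle}{{\tt ORACLE}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bw}{\bar{w}}
\newcommand{\RB}{R_{\mathrm{Bayes}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}

\title{Large-Scale Combinatorial Semi-Bandits\\ with Random Item Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial semi-bandit, an agent repeatedly picks a feasible set of at most $K$ out of $L$ items and sees a noisy weight for each item it picks. If the mean weights are linear in $d$ features, the regret need not grow with $L$. We ask what remains of this guarantee when every item also has its own bounded random effect, of constant size, that the features do not explain. We propose an oracle-based algorithm, $\alg$, and compare it with the truly optimal set. For effects such as uniform ones, its Bayes regret in $n$ episodes is $\tilde O(d^{3/2}\sqrt{K(r+d)n})$, where $r$ is the logarithm of the number of price vectors of the offline problem. For matroids, bipartite matchings and matroid intersections, $r=O(K\ln(nL))$. The regret is then polylogarithmic in $L$, although there are $L$ unknown effects. For paths, $r$ is at most the number of nodes, up to a logarithm. We prove a lower bound that matches the dependence on $K$, $r$ and $n$ up to logarithmic factors. It also shows that general combinatorial constraints can force almost linear regret.
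\end{abstract}

\section{Introduction}

Many sequential decisions consist of choosing a spanning tree, a matching, a path or a slate while the weights of the individual items are still being learned. With $L$ items, sets of size at most $K$, and feedback on each chosen item, the minimax regret in $n$ episodes is $\tilde\Theta(\sqrt{KLn})$ \citep{abl14,kwas15}. This says nothing until the agent has had time to try every item. \citet{wka15} removed the dependence on $L$ by assuming that the mean weights are linear in $d$ known features, and \citet{takemura21} later found the optimal rate for that model with changing item sets.

Features seldom explain everything. Two products with the same description can sell very differently, and the best set tends to consist of items that do better than their features suggest. \citet{wka15} call this the agnostic case. They run experiments in it and leave its analysis open. Later work has treated the unexplained part in two ways. If it is an adversarial error of size $\zeta$, the regret has a term of order $\zeta\sqrt d\,n$, already for $K=1$ \citep{lsw20}. If it is a Gaussian random effect of each item, the known bounds are sublinear in $n$ but again polynomial in $L$ \citep{zk22,wgs23}. We therefore ask:
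\begin{quote}
\emph{If every item deviates from the linear model by a bounded random amount, can the agent compete with the truly best set over a horizon in which most items are never tried?}
\end{quote}

The answer depends on the combinatorial constraints, which play no role in the bounds of \citet{wka15} beyond the value of $K$. Our first contribution is an algorithm, $\alg$, whose Bayes regret is governed by a quantity $r$ that counts the dual solutions of the offline problem. For uniform effects and fixed $d$ the bound is $\tilde O(\sqrt{Krn})$, so $r$ takes the place of $L$. This gives $\tilde O(K\sqrt n)$ for every matroid, every bipartite matching problem and every intersection of two matroids. The algorithm accesses the constraints only through an optimization oracle, and the noise may be correlated across items. Our second contribution is a lower bound showing that the dependence on $K$, $r$ and $n$ is optimal up to logarithmic factors. Both results hold for a range of tail behaviors of the effects.

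We close this section with the most closely related work. For $K=1$ and identically distributed items, our model is the many-armed bandit of \citet{berry97}. We use the tail condition of \citet{wam08} and recover their rate. The usual method there is to work with a uniform sample of the arms \citep{wam08,bayati20}, since Thompson sampling on all of them explores too much \citep{rvr22}. A uniform sample does not suffice here, because features and constraints can make an item irreplaceable.

Several of our tools come from outside bandits. \citet{ym18} bound the number of rounds of queries for stochastic packing problems by a union bound over dual solutions, an idea that we use in Lemma~\ref{lem:test}. Their queries are noiseless, carry no regret, and concern items with known upper bounds. Our rule for sampling items is a version of the reweighting method of \citet{clarkson95}, which \citet{assadi24} and \citet{quanrud24} applied to matchings and matroid intersections with known weights. We estimate the linear model by the frontier program of \citet{ac68}, combined with a bounding-ellipsoid update \citep{fh82}. To our knowledge, no earlier regret bound for semi-bandits with general constraints and unexplained item effects of constant size is both sublinear in $n$ and polylogarithmic in $L$ on matroids and matchings.

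\section{Combinatorial Optimization and Prices}
\label{sec:prices}

Let $E=\{1,\dots,L\}$, and let $\cA$ be a nonempty family of subsets of $E$, each of size at most $K$. For $v\in\mathbb R^E$, write
\[
f(A,v)=\sum_{e\in A}v(e),\qquad \val(v)=\max_{A\in\cA}f(A,v).
\]
The routine $\oracle(v)$ returns an exact maximizer. We call it only with $v\in[0,1]^E$.

Fix the horizon $n$ and the grid $G=\{0,1/n,\dots,1\}$. We call $\tau\in G^E$ a \emph{price vector} if every $\tau'\in G^E$ with $\tau'\ge\tau$ and $\tau'\neq\tau$ has $\val(\tau')>\val(\tau)$. Let $\cT$ be the set of price vectors. Prices certify upper bounds: no set is worth more than $\val(\tau)$ unless some item is worth more than its price.

Every $v\in G^E$ lies below a price vector of the same value. To compute one, start from $\tau=v$ and visit each item $e$ once. Let $\tau'$ be $\tau$ with its $e$th entry changed to $1$, and set
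\[
\tau(e)\leftarrow 1-\big(\val(\tau')-\val(v)\big).
\]
This raises $\tau(e)$ as far as possible without changing the value. Afterwards, either $\tau(e)=1$ or $e$ belongs to an optimal set, and later steps preserve this property. The result is therefore in $\cT$. We denote it by ${\tt PRICE}(v)$. Given $\val(v)$, it costs $L$ oracle calls.

Throughout the paper, $r$ is any number with
\[
r\ \ge\ \max\{K,\ \ln|\cT|\}.
\]
For the classical problems, $r$ can be taken much smaller than $L$.

\begin{proposition}
\label{prop:count}
Let $\Lambda=\ln(1+L(n+1))$.
\begin{enumerate}
\item If $\cA$ consists of the bases, or of the independent sets, of a matroid of rank at most $K$, then $\ln|\cT|\le K\Lambda$.
\item If $\cA$ consists of the common independent sets of size at most $K$ of two matroids, then $\ln|\cT|\le 2K\Lambda$.
\item If the convex hull of the indicator vectors of $\cA$ is $\{x\in[0,1]^E: Dx\le q\}$ for a matrix $D$ of rank $k$, then $\ln|\cT|\le (k+K)\Lambda$.
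\end{enumerate}
\end{proposition}

These counts follow from standard duality theorems; see Appendix~\ref{app:count}.

\section{Combinatorial Semi-Bandits with Random Item Effects}

\subsection{Combinatorial Semi-Bandits}

The items have unknown mean weights $\bw\in[0,1]^E$. In episode $t$, the agent picks $A^t\in\cA$, earns $f(A^t,w_t)$, and sees $w_t(e)$ for $e\in A^t$. The realized weights have the form
\[
w_t(e)=\psi_e(\bw(e),\omega_t)\in[0,1],\qquad \E[\psi_e(y,\omega_t)]=y,
\]
where $\omega_1,\omega_2,\dots$ are i.i.d.\ and independent of $\bw$. The functions $\psi_e$ are unknown. All items share $\omega_t$, so their noises can be strongly dependent. Bernoulli weights coupled by any fixed copula are an example.

\subsection{Linear Generalization with Item Effects}

Each item has a known feature vector $\phi_e\in\mathbb R^d$ with $\|\phi_e\|_2\le1$. We assume that $L\ge\max\{2,d,K\}$. It is convenient to measure the effect of an item downward from the largest mean that the item could have had. We call that largest mean its \emph{ceiling}.

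\begin{assumption}
\label{ass}
There are known constants $\lambda,\kappa,\beta\ge1$ and an unknown fixed $\theta^*$ with $\|\theta^*\|_2\le\lambda$ such that
\[
\bw(e)=u(e)-\xi(e),\qquad u(e)=\ip{\phi_e}{\theta^*}.
\]
The effects $\xi(e)$ are nonnegative and independent, and they satisfy
\begin{equation}
\label{eq:tail}
x^\beta/\kappa\ \le\ \P(\xi(e)\le x)\ \le\ \kappa x^\beta\qquad\text{for all }x\in[0,1].
\end{equation}
\end{assumption}

The effects are drawn once, so repeated observation does not average them out. Their laws are unknown and may differ between items. Since $\bw\in[0,1]^E$, the lower bound in \eqref{eq:tail} implies that $u(e),\xi(e)\in[0,1]$. By taking left limits, that bound also holds for $\P(\xi(e)<x)$.

For instance, suppose that $\bw$ is a linear model with a constant feature plus independent uniform errors on $[-\zeta,\zeta]$. Moving $\zeta$ into the intercept gives Assumption~\ref{ass} with $\beta=1$ and $\kappa=1/(2\zeta)$. A problem with no features and i.i.d.\ $\mathrm{Beta}(a,b)$ means, $b\ge1$, is the case $d=1$, $\beta=b$. Gaussian effects have no ceiling and are not covered.

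\subsection{Performance Metric}

Let $A^*=\oracle(\bw)$ and $R_t=f(A^*,\bw)-f(A^t,\bw)$. The Bayes regret is
\[
\RB(n)=\sum_{t=1}^n\E[R_t].
\]
The expectation is over the effects, the noise and the agent's randomness. No prior is placed on $\theta^*$. Note that the benchmark $A^*$ is chosen with knowledge of all $L$ effects.

\section{Learning Algorithm}

$\alg$ keeps a growing set $S_t$ of \emph{admitted} items and runs a UCB algorithm on them. The other items compete for admission. Each of them \emph{bids} the amount by which its estimated ceiling exceeds its current price, and its chance of admission grows exponentially with its accumulated bids. The algorithm uses a rate $\eta\in(0,1]$ and the quantities
\begin{gather*}
\iota=\ln(2nL),\qquad c=200d,\qquad B=\kappa\big(r+d\ln(5\lambda L)+\ln(nL)\big),\\
B_t=4B^{1/\beta}(B+|S_t|)^{1-1/\beta}.
\end{gather*}
Thus $B_t\ge4B\ge4$, and $B_t=4B$ when $\beta=1$.

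\subsection{Choosing and Admitting Items}

Only observations of admitted items are recorded. Let $N_t(e)$ be the number of recorded observations of $e$ before episode $t$, let $\hat w_t(e)$ be their mean, and let $\rho_t(e)=\sqrt{\iota/N_t(e)}$. For $e\in S_t$, define
\[
U_t(e)=\big\lceil\min\{1,\hat w_t(e)+c\rho_t(e)\}\big\rceil_G,\qquad
\underline w_t(e)=\hat w_t(e)-\rho_t(e),
\]
where $\lceil\cdot\rceil_G$ rounds up to the grid. If $N_t(e)=0$, these two values are $1$ and $0$. For $e\notin S_t$, set $U_t(e)=0$. The oracle may still include such an item in its answer, in which case the item is played and its observation is discarded.

\begin{algorithm}[ht]
\caption{$\alg$}
\label{alg:main}
\begin{algorithmic}
\STATE Set $\bar\theta=0$, $\Sigma=4\lambda^2I$, and $H_1(e)=1/L$ for all $e$
\STATE Form $S_1$ by admitting each item independently with probability $1/L$
\FOR{$t=1,\dots,n$}
\STATE Compute $A^t=\oracle(U_t)$ and $\tau_t={\tt PRICE}(U_t)$
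\STATE Obtain the ceiling estimates $\hat u_t$ from Algorithm~\ref{alg:fit}
\STATE Play $A^t$ and record $w_t(e)$ for $e\in A^t\cap S_t$
\STATE Define the bids $g_t(e)=(\hat u_t(e)-\tau_t(e))_+$ for all $e\in E$
\FOR{$e\notin S_t$, independently}
\STATE Set $p=\eta\, g_t(e)H_t(e)$ and $H_{t+1}(e)=H_t(e)+p$
\STATE Admit $e$ with probability $p$; if $H_{t+1}(e)\ge1$, admit it in any case
\ENDFOR
\STATE Let $S_{t+1}$ be all items admitted so far, and keep $H_{t+1}=H_t$ on $S_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pseudocode is Algorithm~\ref{alg:main}. The number $H_t(e)$ is the sum of the admission probabilities that $e$ has received. It is below $1$ while $e$ is not admitted, and it is always below $2$.

\subsection{Estimating the Ceilings}

Like the algorithms of \citet{wka15}, $\alg$ stores a vector $\bar\theta$ and a matrix $\Sigma$. Here they describe an ellipsoid
\[
\mathcal C=\{\theta:\|\theta-\bar\theta\|_{\Sigma^{-1}}\le1\}.
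\]
Least squares would shrink this ellipsoid too slowly, because averaging $m$ item effects leaves an error of order $m^{-1/2}$. When $\beta=1$, the best of $m$ items is within about $1/m$ of its ceiling. Algorithm~\ref{alg:fit} therefore fits the lowest linear function that lies above all the lower confidence bounds. The large multiplier $c$ ensures that the items that matter for this fit have been measured accurately enough.

\begin{algorithm}[ht]
\caption{Update $(\bar\theta,\Sigma)$ and compute $\hat u_t$}
\label{alg:fit}
\begin{algorithmic}
\LOOP
\STATE Set $z(e)=\sqrt{\phi_e^T\Sigma\phi_e}$ and $\hat u(e)=\min\{1,\ip{\phi_e}{\bar\theta}+z(e)\}$ for all $e$
\STATE Set $Q=\{e\in S_t:\hat u(e)>\tau_t(e)\}$ and $Z=\sum_{e\in Q}z(e)$
\STATE If $Z\le72dB_t$, return $\hat u_t=\hat u$
\STATE Let $\tilde\theta$ minimize $\sum_{e\in Q}\ip{\phi_e}{\theta}$ subject to
\[
\theta\in\mathcal C,\qquad \|\theta\|_2\le\lambda,\qquad \ip{\phi_e}{\theta}\ge\underline w_t(e)\quad\forall e\in S_t
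\]
\STATE With $\alpha=\frac1{2d}$ and $M=\frac{6d}{Z}\sum_{e\in Q}\phi_e\phi_e^T/z(e)$, replace $(\bar\theta,\Sigma)$ by
\[
\Sigma'=\big((1-\alpha)\Sigma^{-1}+\alpha M\big)^{-1},\qquad
\bar\theta'=\Sigma'\big((1-\alpha)\Sigma^{-1}\bar\theta+\alpha M\tilde\theta\big)
\]
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Items in $Q$ have $\phi_e\ne0$, so $M$ is well defined. We add one safeguard. If the program is infeasible, or if an update would take the total number of updates in the run above $J=2d\log_2(2\lambda L)$, then $(\bar\theta,\Sigma)$ is frozen and the current $\hat u$ is returned from then on. In total, $\alg$ makes $L+1$ oracle calls per episode and solves at most $J+1$ convex programs in $d$ variables.

\section{Regret Bounds}

This section states the upper and lower bounds and explains the main steps. Full proofs are in the appendices. Unspecified constants depend only on $\beta$ and $\kappa$, and $\tilde O$ hides powers of $\ln(nL\lambda)$.

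\subsection{Bayes Regret Bound on $\alg$}

\begin{theorem}
\label{thm:upper}
Let Assumption~\ref{ass} hold, and set
\[
\epsilon=\left(\frac{d^{\beta+2}B}{Kn}\right)^{1/(\beta+1)},\qquad \eta=\frac1{n\epsilon}.
\]
Then, for every family $\cA$, $\alg$ satisfies
\[
\RB(n)=O\big(Kn\epsilon\,\iota^2\big)
=\tilde O\Big(\big(d^{\beta+2}(r+d)\big)^{\frac1{\beta+1}}(Kn)^{\frac\beta{\beta+1}}\Big).
\]
In particular, $\RB(n)=\tilde O\big(d^{3/2}\sqrt{K(r+d)n}\big)$ when $\beta=1$.
\end{theorem}

Since $B\ge K$, we have $\epsilon\ge n^{-1/2}$, and hence $\eta\le1$ as required.

We outline the proof for $\beta=1$ and fixed $d$. It has three steps.

First, excluding items costs little. Prices certify the value of the problem on $S_t$, so the loss from exclusion is at most the sum of the bids of the missing items of $A^*$. An item is admitted before its bids add up to $O(\ln(L)/\eta)$. The total loss is thus $\tilde O(K/\eta)$.

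Second, few items are admitted. The true weight of every admitted item is at most its price. If a fixed price is $x$ below the ceiling, the item exceeds that price with probability of order $x$. A union bound over $\cT$ shows that the bids of all admitted items sum to $\tilde O(r)$. The admitted items are a sample from $H_t$, so a second union bound gives $\sum_eH_t(e)g_t(e)=\tilde O(r)$. About $\eta nr$ items are therefore admitted in total.

Third, most admitted items are cheap to test. Let $\Delta(e)$ be the gap between the mean of $e$ and its price in the true problem. Testing $e$ costs $\tilde O(1/(\Delta(e)+\epsilon))$, beyond an allowance of $\epsilon$ per play. All but $\tilde O(r)$ items have $\Delta(e)\ge\xi(e)/2$, and these cost $\tilde O(1)$ each on average. Altogether,
\[
\RB(n)=\tilde O\big(K/\eta+\eta nr+r/\epsilon+Kn\epsilon\big)=\tilde O(\sqrt{Krn}).
\]
Appendix~\ref{app:upper} gives the details, including the treatment of the unknown ceilings.

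\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
Fix $\beta\ge1$ and positive integers $h\le n$. Let $\ell=\lceil\log_2(2h)\rceil$ and $K\ge\ell$. There is a longest path problem on a directed acyclic multigraph with at most $Kh+1$ nodes, $L=O(Kn\ell^\beta)$ edges, and paths of at most $K$ edges, with the following property. If $\bw(e)=1-\xi(e)$, where the effects are i.i.d.\ with $\P(\xi(e)\le x)=x^\beta$, then every algorithm has
\[
\RB(n)=\Omega\Big(\ell^{-3}(Kh)^{\frac1{\beta+1}}(Kn)^{\frac\beta{\beta+1}}\Big),
\]
even without observation noise. For $h=1$, the paths are the bases of a partition matroid.
\end{theorem}

The graph is a series of stages, each with $h$ parallel lanes. A lane is good only if all of its $\ell$ segments contain good edges. The agent must either try many edges or keep using an inferior lane. The proof is in Appendix~\ref{app:lower}.

We now discuss tightness. These instances satisfy Assumption~\ref{ass} with $d=\lambda=\kappa=1$, and Proposition~\ref{prop:count} allows $r=\tilde O(Kh)$. Hence the dependence on $K$, $r$ and $n$ in Theorem~\ref{thm:upper} is optimal up to logarithmic factors. This is a worst-case statement over families with a given $r$; a particular family may be easier. Taking $h=n$ gives regret $\tilde\Omega(Kn)$ with $L=\tilde O(Kn)$. So no bound of the form $\mathrm{poly}(K,d,\ln L)\,n^{1-a}$ with $a>0$ holds for all families, in contrast with the exactly linear case. We do not claim that our dependence on $d$ is optimal.

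\section{Examples}

We report no experiments, and the constants in $\alg$ were chosen for the analysis. Instead, we specialize the bounds to the three kinds of problem that \citet{wka15} use for evaluation. Let $\beta=1$ and let $d$ be fixed.

\subsection{Longest Path}

In a directed acyclic graph with $V$ nodes, the source--sink path polytope is defined by $V$ flow equations. Theorem~\ref{thm:upper} gives $\tilde O(\sqrt{KVn})$. This improves on $\sqrt{KLn}$ when edges greatly outnumber nodes. By Theorem~\ref{thm:lower}, the dependence on $V$ cannot be improved in general.

\subsection{Online Advertising}

An assignment of at most $K$ advertisements to distinct users is a bipartite matching, and so is a common independent set of two matroids. The regret is $\tilde O(K\sqrt n)$, with the numbers of users and advertisements entering only through logarithms. Selecting $K$ users under quotas on disjoint groups is a matroid problem and has the same bound. The case $h=1$ of Theorem~\ref{thm:lower} shows that $K\sqrt n$ is necessary for quota problems.

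\subsection{Recommendation}

Choosing any $K$ items from a catalog is a uniform matroid, so the regret is again $\tilde O(K\sqrt n)$. Thus the expected return per item, averaged over the run, is within $\varepsilon$ of the optimum for a horizon of $\tilde O(1/\varepsilon^2)$ episodes. Here the optimum is taken over the whole catalog, including the items that the agent never tries.

\section{Conclusion}

An accurate linear model is not necessary for learning with very many items. When the errors of the model are independent and have the tails in \eqref{eq:tail}, the number of items in the regret can be replaced by the logarithm of the number of price vectors. This quantity is nearly linear in $K$ for matroids and bipartite matchings. For paths it can be much larger, and the regret can grow accordingly.

Several questions remain. We do not know whether $\tilde O(\sqrt{K(r+d)n})$ is achievable for $\beta=1$, or whether the logarithms of $L$ can be removed. Our prices also require an exact oracle, and it would be useful to have a substitute for approximate ones.

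\appendix

\section{Proof for Theorem \ref{thm:upper}}
\label{app:upper}

The regret is at most $Kn$, so we may assume that $\epsilon<1$. Put $\delta=1/(nL)$ and $\gamma=1/(96d)$, and note that $2/(c-1)\le\gamma$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $y$ with probability at most $1/y$.

The algorithm uses no observation of an item before admitting it. If we condition on all the $\omega_t$ and on the algorithm's random seed, then $S_1$ is fixed and $S_{t+1}$ is determined by the effects of the items in $S_t$. This has two consequences:
\begin{itemize}
\item[(I1)] Given the effects revealed so far, the effects of newly admitted items are independent and have their original laws.
\item[(I2)] For each $e$, the event $\{e\in S_n\}$ is independent of $\xi(e)$.
\end{itemize}

\subsection{High-Probability Events}

Whether $w_t(e)$ is recorded is decided before $\omega_t$ is drawn. The Azuma--Hoeffding inequality, with a union bound over items and sample sizes, shows that with probability at least $1-2nL\exp(-2\iota)\ge1-\delta$,
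\begin{equation}
\label{eq:hoeffding}
|\hat w_t(e)-\bw(e)|\le\rho_t(e)\qquad\text{whenever }t\le n\text{ and }N_t(e)\ge1.
\end{equation}
On this event,
\begin{equation}
\label{eq:sandwich}
\underline w_t(e)\le\bw(e)\le U_t(e)\le\tau_t(e)\qquad\text{for all }e\in S_t.
\end{equation}

Let $\mathcal N$ be a $(1/L)$-net of the Euclidean ball of radius $2\lambda$ in $\mathbb R^d$, with $|\mathcal N|\le(5\lambda L)^d$. Let $\mathcal X\subseteq[0,1]^E$ be the deterministic family consisting of the following vectors, for $\tau\in\cT$ and $v\in\mathcal N$:
\begin{align*}
x_\tau(e)&=(u(e)-\tau(e))_+,\\
x_{\tau,v}(e)&=\I{\tau(e)<1}\min\Big\{1,\ \tfrac12\big(\ip{\phi_e}{v}-\gamma(\tau(e)-u(e))-1/L\big)_+\Big\}.
\end{align*}

\begin{lemma}
\label{lem:test}
With probability at least $1-2\delta$, the following holds for all $t\le n$ and $x\in\mathcal X$. If $x\le\xi$ on $S_t$, then $\sum_{e\in S_t}x(e)\le B_t/4$.
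\end{lemma}

\begin{proof}
Fix $x$. By the lower bound in \eqref{eq:tail}, the variable
\[
Y_e=\I{\xi(e)\ge x(e)}\exp\big(x(e)^\beta/\kappa\big)
\]
has mean at most $1$. By (I1), $\prod_{e\in S_t}Y_e$ is a supermartingale starting from the empty product. The probability that it ever reaches $\exp(B/\kappa)$ is at most $\exp(-B/\kappa)\le\delta/(|\cT||\mathcal N|)$.

Take a union bound over the at most $2|\cT||\mathcal N|$ vectors in $\mathcal X$. Outside the failure event, $x\le\xi$ on $S_t$ implies $\sum_{e\in S_t}x(e)^\beta\le B$. H\"older's inequality then gives $\sum_{e\in S_t}x(e)\le B^{1/\beta}|S_t|^{1-1/\beta}\le B_t/4$.
\end{proof}

Next, let $\mathcal G$ be the class of functions
\[
g(e)=\big(\min\{1,\ip{\phi_e}{\theta}+\|W\phi_e\|_2\}-\tau(e)\big)_+,
\]
where $\tau\in\cT$, and all entries of $\theta\in\mathbb R^d$ and $W\in\mathbb R^{d\times d}$ are at most $5\lambda^2L$ in absolute value.

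\begin{lemma}
\label{lem:sample}
With probability at least $1-\delta$, for all $t\le n$ and $g\in\mathcal G$,
\[
\sum_{e\in E}H_t(e)g(e)\le2\sum_{e\in S_t}g(e)+12dB+4.
\]
\end{lemma}

\begin{proof}
Fix $g\in[0,1]^E$, and condition on the effects and on all the $\omega_t$. If $X$ is Bernoulli with mean $p$ and $y\in[0,1]$, then $\E[\exp(-yX)]\le\exp(-py/2)$. The increments of $H_t$ are the admission probabilities, so
\[
\exp\Big(\tfrac12\sum_{e\in E}H_t(e)g(e)-\sum_{e\in S_t}g(e)\Big)
\]
is a supermartingale, starting from $H_0=0$ and $S_0=\emptyset$. Forced admissions can only decrease it.

Round the entries of $\theta$ and $W$ to multiples of $1/(2dL)$. This changes each $g(e)$ by at most $1/L$. Since $d\le L$, each entry takes at most $(5\lambda L)^3$ values. The resulting class $\mathcal G'$ therefore satisfies
\[
\ln(|\mathcal G'|/\delta)\le r+6d^2\ln(5\lambda L)+\ln(nL)\le6dB.
\]
Ville's inequality and a union bound give the claim on $\mathcal G'$ without the final $4$. Passing to $\mathcal G$ costs at most $2$ on each side, because $\sum_eH_t(e)\le2L$ and $|S_t|\le L$.
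\end{proof}

Finally, define the true prices and the gaps by
\[
\tau^*={\tt PRICE}(\lceil\bw\rceil_G),\qquad \Delta=\tau^*-\bw\ge0.
\]

\begin{lemma}
\label{lem:gaps}
With probability at least $1-\delta$, at most $2^{\beta+1}\kappa B$ items satisfy $\Delta(e)<\xi(e)/2$.
\end{lemma}

\begin{proof}
Let $\nu=2^{-\beta}\kappa^{-2}$. For $x\in[0,1]$, the two bounds in \eqref{eq:tail} give
\[
\E\big[\I{\xi(e)\ge x}\big(1+\nu\I{\xi(e)<2x}\big)\big]\le1-x^\beta/\kappa+\nu\kappa(2x)^\beta=1.
\]
Fix $\tau\in\cT$, take $x=x_\tau(e)$, and multiply these independent variables over all $e\in E$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the product is at most $|\cT|/\delta$ for every $\tau$.

Now take $\tau=\tau^*$. Since $\tau^*\ge\bw$, we have $\xi\ge x_{\tau^*}$ on all of $E$. Moreover, $u-\tau^*=\xi-\Delta$, so $\Delta(e)<\xi(e)/2$ implies $\xi(e)<2x_{\tau^*}(e)$. The number of such items is thus at most $\ln(|\cT|/\delta)/\ln(1+\nu)\le2B/(\kappa\nu)$.
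\end{proof}

Let $\cE$ be the event that \eqref{eq:hoeffding} and the conclusions of Lemmas \ref{lem:test}--\ref{lem:gaps} all hold. Then $\P(\cE)\ge1-5\delta$.

\subsection{Confidence Ellipsoid}

\begin{lemma}
\label{lem:ellipsoid}
On $\cE$, the safeguard is never triggered. Moreover, for every $t\le n$,
\[
\hat u_t\ge u\qquad\text{and}\qquad\sum_{e\in E}H_t(e)g_t(e)\le300dB_t.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the ball of radius $1/L$ around $\theta^*$. We show by induction over the updates that $\mathcal B\subseteq\mathcal C$. This holds initially. Suppose that it holds before an update in episode $t$, so that $Z>72dB_t$.

\emph{Step 1: the fit is accurate on $Q$.}
By \eqref{eq:sandwich} and $u\ge\bw$, the point $\theta^*$ is feasible for the program. Put $v=\theta^*-\tilde\theta$, so that $\|v\|_2\le2\lambda$.

Consider $e\in S_t$ with $\tau_t(e)<1$. Then $N_t(e)\ge1$ and
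\[
\tau_t(e)\ge\hat w_t(e)+c\rho_t(e)\ge\bw(e)+(c-1)\rho_t(e).
\]
Hence $2\rho_t(e)\le\gamma(\tau_t(e)-\bw(e))$. Feasibility of $\tilde\theta$ now gives
\[
\ip{\phi_e}{v}\le u(e)-\underline w_t(e)\le\xi(e)+2\rho_t(e)\le2\xi(e)+\gamma(\tau_t(e)-u(e)).
\]
Choose $v'\in\mathcal N$ within $1/L$ of $v$. The last display implies that $x_{\tau_t,v'}\le\xi$ on $S_t$, and that the truncation at $1$ is inactive there. Every item of $Q$ has $\tau_t(e)<1$, so Lemma~\ref{lem:test} yields
\[
\sum_{e\in Q}\big(\ip{\phi_e}{v}-\gamma(\tau_t(e)-u(e))\big)_+\le B_t/2+2\le B_t.
\]
For $e\in Q$, we have $\tau_t(e)-u(e)\le\hat u(e)-u(e)\le2z(e)$, because $\theta^*\in\mathcal C$. Optimality of $\tilde\theta$ gives $\sum_{e\in Q}\ip{\phi_e}{v}\ge0$. Therefore
\[
\sum_{e\in Q}|\ip{\phi_e}{v}|\le2\sum_{e\in Q}\ip{\phi_e}{v}_+\le2B_t+4\gamma Z.
\]

\emph{Step 2: the update keeps $\mathcal B$.}
Let $\theta\in\mathcal B$. By Step 1,
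\[
\sum_{e\in Q}|\ip{\phi_e}{\theta-\tilde\theta}|\le3B_t+4\gamma Z\le\frac{Z}{12d}.
\]
Both $\theta$ and $\tilde\theta$ lie in $\mathcal C$, so each summand is at most $2z(e)$. It follows that $\|\theta-\tilde\theta\|_M^2\le1$. Completing the square gives
\[
\|\theta-\bar\theta'\|^2_{(\Sigma')^{-1}}\le(1-\alpha)\|\theta-\bar\theta\|^2_{\Sigma^{-1}}+\alpha\|\theta-\tilde\theta\|_M^2\le1.
\]
This completes the induction.

\emph{Step 3: there are few updates.}
We have $\mathrm{tr}(\Sigma M)=6d$ and $(1-\alpha)^d\ge1/2$. Since $\det(I+X)\ge1+\mathrm{tr}\,X$ for positive semidefinite $X$,
\[
\frac{\det\Sigma}{\det\Sigma'}\ge(1-\alpha)^d(1+6d\alpha)\ge2.
\]
The determinant starts at $(2\lambda)^{2d}$, and it is at least $L^{-2d}$ whenever $\mathcal B\subseteq\mathcal C$. No update beyond the limit $J$ is therefore ever requested, and the safeguard is not triggered.

Each update satisfies $\Sigma'\preceq\Sigma/(1-\alpha)\preceq2^{1/d}\Sigma$. Thus $\|\Sigma^{1/2}\|_{\mathrm{op}}\le4\lambda^2L$ throughout. Since $\theta^*\in\mathcal C$, we also have $\|\bar\theta\|_2\le5\lambda^2L$. Hence $g_t\in\mathcal G$.

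\emph{Step 4: the bids are small.}
When Algorithm~\ref{alg:fit} returns, $\theta^*\in\mathcal C$ and $u\le1$ imply $\hat u_t\ge u$. By \eqref{eq:sandwich}, $x_{\tau_t}\le\xi$ on $S_t$. Lemma~\ref{lem:test} and the stopping rule give
\[
\sum_{e\in S_t}g_t(e)\le\sum_{e\in Q}\big(x_{\tau_t}(e)+2z(e)\big)\le B_t+144dB_t\le145dB_t.
\]
Lemma~\ref{lem:sample} then bounds $\sum_eH_t(e)g_t(e)$ by $290dB_t+12dB+4\le300dB_t$.
\end{proof}

\subsection{Bound on $\E|S_n|$}

\begin{lemma}
\label{lem:size}
$\E|S_n|=O\big(B+B(\eta nd)^\beta\big)$.
\end{lemma}

\begin{proof}
The expected number of random admissions to $S_n$ is $\E\sum_eH_n(e)$. Every item admitted by force has $H_n(e)\ge1$. Hence $\E|S_n|\le2\E\sum_eH_n(e)$.

On $\cE$, Lemma~\ref{lem:ellipsoid} and the monotonicity of $B_t$ give $\sum_eH_n(e)\le1+300\eta ndB_n$. Off $\cE$, this sum is at most $2L$. Put $y=B+\E|S_n|$. By Jensen's inequality, $\E B_n\le4B^{1/\beta}y^{1-1/\beta}$, and so
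\[
y\le23B+2400\,\eta nd\,B^{1/\beta}y^{1-1/\beta}.
\]
One of the two terms on the right is at least $y/2$. Thus $y\le\max\{46B,(4800\eta nd)^\beta B\}$.
\end{proof}

\subsection{Regret Analysis}

Let $b_t=\sum_{e\in A^*\setminus S_t}g_t(e)$. For every item $e$,
\[
\frac1L\prod_{t\le n:\,e\notin S_t}(1+\eta g_t(e))=H_{n+1}(e)\le2.
\]
Take logarithms, use $\ln(1+y)\ge y/2$ on $[0,1]$, and sum over $e\in A^*$. This gives
\begin{equation}
\label{eq:bids}
\sum_{t=1}^nb_t\le\frac{2K\iota}{\eta}.
\end{equation}

Now work on $\cE$. On $S_t$, we have $\bw\le\tau_t$. Off $S_t$, we have $\bw\le u\le\hat u_t\le\tau_t+g_t$. Also, $f(A^*,\tau_t)\le\val(\tau_t)=f(A^t,U_t)$. Consequently,
\begin{equation}
\label{eq:optimism}
R_t\le b_t+f(A^t,U_t-\bw).
\end{equation}
In the other direction, $f(A^t,\tau^*)\le\val(\tau^*)\le f(A^*,\bw)+K/n$. Hence
\begin{equation}
\label{eq:self}
R_t\ge f(A^t,\Delta)-K/n.
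\end{equation}
We subtract \eqref{eq:self} from twice \eqref{eq:optimism}, as in self-bounding arguments for bandits \citep{zs21}, and obtain
\[
R_t\le2b_t+\frac Kn+\sum_{e\in A^t}\big[2(U_t(e)-\bw(e))-\Delta(e)\big].
\]

The bracket is nonpositive for $e\notin S_t$. It is at most $2$ at the first recorded play of an admitted item. When $N_t(e)=k\ge1$, it is at most
\[
\frac2n+\epsilon+\Big(\frac a{\sqrt k}-\Delta(e)-\epsilon\Big)_+,\qquad a=2(c+1)\sqrt\iota.
\]
For $y>0$, we have $\sum_{k\ge1}(a/\sqrt k-y)_+\le\int_0^\infty(a/\sqrt s-y)_+\,ds=a^2/y$. Summing over all plays and using \eqref{eq:bids},
\begin{equation}
\label{eq:total}
\sum_{t=1}^nR_t\le\frac{4K\iota}\eta+3K+Kn\epsilon+2|S_n|+a^2\sum_{e\in S_n}\frac1{\Delta(e)+\epsilon}.
\end{equation}
By Lemma~\ref{lem:gaps},
\begin{equation}
\label{eq:split}
\sum_{e\in S_n}\frac1{\Delta(e)+\epsilon}\le\frac{2^{\beta+1}\kappa B}\epsilon+\sum_{e\in S_n}\frac2{\xi(e)+\epsilon}.
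\end{equation}
Since $\P(\xi(e)\le x)\le\kappa x$, integration by parts gives
\[
\E\Big[\frac1{\xi(e)+\epsilon}\Big]\le1+\int_0^1\frac{\kappa x}{(x+\epsilon)^2}\,dx\le1+\kappa\ln(1+1/\epsilon)=O(\iota).
\]
By (I2), the last sum in \eqref{eq:split} thus has expectation $O(\iota\,\E|S_n|)$.

Substitute \eqref{eq:split} into \eqref{eq:total}. The resulting upper bound is nonnegative, so we may take its expectation without restricting to $\cE$. The complement of $\cE$ adds at most $5\delta Kn\le5$ to the regret. Using $a^2=O(d^2\iota)$, $\eta n=1/\epsilon$ and Lemma~\ref{lem:size}, we conclude that
\[
\RB(n)=O\Big(\iota^2\Big[Kn\epsilon+\frac{d^2B}{\epsilon}+d^2B\Big(\frac d\epsilon\Big)^\beta\Big]\Big).
\]
The third term in the bracket equals $Kn\epsilon$ by the choice of $\epsilon$. The second is no larger than the third, because $\epsilon<1\le\beta$. This proves Theorem~\ref{thm:upper}. \qed

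\section{Proof for Theorem \ref{thm:lower}}
\label{app:lower}

\subsection{Construction}

Let $m=\lceil C_0\ell^\beta(n/h)^{\beta/(\beta+1)}\rceil$, where $C_0\ge8^\beta$ is a sufficiently large constant. A \emph{bundle} consists of $m$ parallel edges. A \emph{lane} consists of $\ell$ bundles in series, and a \emph{stage} consists of $h$ lanes in parallel. The graph has $\lfloor K/\ell\rfloor\ge K/(2\ell)$ stages in series. It has at most $Kh+1$ nodes and at most $Khm=O(Kn\ell^\beta)$ edges. For $h=1$, a path picks one edge from each of $K$ bundles. We take $w_t=\bw$.

Call the sum of the effects along a route through a stage its \emph{cost}. The regret is a sum of nonnegative contributions, one from each stage, and each contribution is the excess of the chosen cost over the least cost. We therefore fix one stage. We condition on the agent's random seed and on the effects in all other stages.

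Let $Y_1,\dots,Y_\ell$ be the least effects in the bundles of one lane. Put $F_j(x)=\P(Y_1+\dots+Y_j\le x)$, with $F_0=1$. The density of $Y_i$ is $\pi(y)=m\beta y^{\beta-1}(1-y^\beta)^{m-1}$ on $[0,1]$. For $s=\ell/(\ell+1)$, it satisfies $\pi(sy)\ge s^{\beta-1}\pi(y)$. A change of variables gives
\begin{equation}
\label{eq:scale}
F_j(sx)\ge s^{\beta j}F_j(x)\ge3^{-\beta}F_j(x)\qquad\text{for }j\le\ell.
\end{equation}

From now on, let $x$ be the solution of $F_\ell(x)=1/(2h)$. We have $F_\ell(x)\le(mx^\beta)^\ell$ and $(2h)^{1/\ell}\le2$, which bounds $x$ from below. We also have $\E Y_i\le(\E Y_i^\beta)^{1/\beta}\le m^{-1/\beta}$, so Markov's inequality bounds $x$ from above. Together,
\begin{equation}
\label{eq:x}
\tfrac12m^{-1/\beta}\le x\le2\ell m^{-1/\beta}\le\tfrac14.
\end{equation}
In particular, $y=x/(2\ell)$ satisfies $my^\beta\le1$, and so $\P(Y_\ell\le y)\ge my^\beta/2$. Since $sx+y\le x$, \eqref{eq:scale} gives $F_\ell(x)\ge3^{-\beta}F_{\ell-1}(x)\,my^\beta/2$. Rearranging,
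\begin{equation}
\label{eq:discovery}
x^\beta F_{\ell-1}(x)\le\frac{(6\ell)^\beta}{hm}.
\end{equation}

\subsection{Regret Analysis}

List the edges of the stage in the order in which they are first played. Break ties by a fixed order, and append the unplayed edges in that order. The next edge on this list is determined by the effects of the earlier ones. Given those effects, the remaining effects are i.i.d.\ with their original law.

Define the constant $p$ by $3p=1-\exp(-3^{-\beta}/2)$, and let $T=\lfloor p\,hm/(6\ell)^\beta\rfloor$. We consider three events.

\emph{(a) Some route costs at most $sx$.} The lanes are independent, so by \eqref{eq:scale} this has probability at least $1-\exp(-hF_\ell(sx))\ge3p$.

\emph{(b) None of the first $T$ edges is a discovery.} We call an edge a discovery if it is the first listed edge of its lane with effect at most $x$, and the least effects in the other $\ell-1$ bundles of its lane sum to at most $x$. Condition on the effects of the edges listed before it. If one of them in the same lane has effect at most $x$, the edge is not a discovery. Otherwise, the earlier edges of that lane cannot contribute to a sum of at most $x$, and the conditional probability of a discovery is at most $x^\beta F_{\ell-1}(x)$. By \eqref{eq:discovery} and a union bound, (b) fails with probability at most $p$.

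\emph{(c) At least $T/4$ of the first $T$ edges have effect above $1/2$.} Each does so independently with probability at least $1/2$. By Hoeffding's inequality, (c) fails with probability at most $\exp(-T/8)$. This is at most $p$ when $C_0$ is large enough.

With probability at least $p$, all three events hold. Assume that they do, and distinguish two cases.

Suppose first that the agent plays at most $T$ distinct edges of the stage. If it ever played a route of cost at most $x$, the first listed edge of that lane with effect at most $x$ would be a discovery, contrary to (b). By (a), the agent therefore loses at least $x-sx\ge x/(2\ell)$ in every episode.

Suppose instead that it plays more than $T$ distinct edges. The least cost is at most $1/4$, by (a) and \eqref{eq:x}. An episode that uses $j\ge1$ edges with effect above $1/2$ thus loses at least $j/2-1/4\ge j/4$. By (c), the total loss is at least $T/16$.

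Summing over the stages and using \eqref{eq:x},
\[
\RB(n)\ge\frac{pK}{2\ell}\min\Big\{\frac{n\,m^{-1/\beta}}{4\ell},\ \frac T{16}\Big\}
=\Omega\Big(\ell^{-3}K\,h^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}\Big).
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Proof for Proposition \ref{prop:count}}
\label{app:count}

There are at most $\exp(K\Lambda)$ ways to choose at most $K$ items together with a grid value for each. Fix $\tau\in\cT$. In each case we construct $\tau'\in G^E$ with $\tau'\ge\tau$ and $\val(\tau')\le\val(\tau)$. The definition of a price vector then forces $\tau=\tau'$.

\emph{Part 1.} By the greedy algorithm, every $v\in G^E$ satisfies
\[
\val(v)=\frac1n\sum_{y\in G\setminus\{0\}}\mathrm{rank}\{e:v(e)\ge y\}.
\]
Let $A$ be a maximum-weight basis for $\tau$. For each $y\in G$, the set $A_y=\{e\in A:\tau(e)\ge y\}$ spans $\{e:\tau(e)\ge y\}$. Let $\tau'(e)$ be the largest $y\in G$ such that $A_y$ spans $e$. Then $\tau'\ge\tau$, and the level sets of $\tau'$ and $\tau$ have equal ranks. So $\tau=\tau'$, and this vector is determined by $A$ and the values of $\tau$ on $A$.

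\emph{Part 2.} Truncate both matroids to rank at most $K$, and let $\val_1$ and $\val_2$ be their value functions. We use the weight-splitting theorem \citep{frank81,schrijver03}: every nonnegative integer vector $v$ is a sum $v_1+v_2$ of nonnegative integer vectors with $\val(v)=\val_1(v_1)+\val_2(v_2)$.

Apply this to $n\tau$. Raise each $v_i/n$ to a price vector $\tau_i$ of the $i$th matroid with the same value, and take $\tau'=\min\{1,\tau_1+\tau_2\}$. Then $\tau'\ge\tau$ and $\val(\tau')\le\val_1(\tau_1)+\val_2(\tau_2)=\val(\tau)$. Thus $\tau$ is determined by the pair $(\tau_1,\tau_2)$, and Part 1 bounds the number of pairs.

\emph{Part 3.} Let $A$ be optimal for $\tau$. Linear programming duality gives vectors $y,z\ge0$ with $D^Ty+z\ge\tau$ and $q^Ty+\sum_ez(e)=\val(\tau)$. By complementary slackness, $z$ vanishes outside $A$. Let $\tau'$ be $\min\{1,D^Ty+z\}$ rounded down to $G$. Then $\tau'\ge\tau$, and weak duality gives $\val(\tau')\le\val(\tau)$.

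Outside $A$, the vector $\tau=\tau'$ is therefore determined by which of the $Ln$ inequalities $(D^Ty)(e)\ge j/n$ hold. The vector $D^Ty$ ranges over a space of dimension $k$. In such a space, $Ln$ halfspaces produce at most $\sum_{i\le k}\binom{Ln}{i}\le(Ln+1)^k$ membership patterns. Multiplying by the number of choices for $A$ and the values on $A$ proves the claim. \qed

\section{A Variant of Theorem \ref{thm:upper} without the Upper Tail Bound}

The upper bound in \eqref{eq:tail} excludes effects with an atom at zero. Such effects arise, for example, when each mean takes one of two values, as in the advertising experiment of \citet{wka15}. The same algorithm handles them at a slower rate.

\begin{theorem}
Let Assumption~\ref{ass} hold with only the lower bound in \eqref{eq:tail}. Set
\[
\epsilon=\left(\frac{d^{\beta+2}B}{Kn}\right)^{1/(\beta+2)},\qquad\eta=\frac1{n\epsilon}.
\]
Then $\alg$ satisfies $\RB(n)=O(Kn\epsilon\,\iota)$.
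\end{theorem}

\begin{proof}
As before, $\eta\le1$ and we may assume that $\epsilon<1$. Remove the conclusion of Lemma~\ref{lem:gaps} from the definition of $\cE$. The other lemmas, and inequalities \eqref{eq:bids} and \eqref{eq:optimism}, do not use the upper tail bound. Sum \eqref{eq:optimism} over $t$, and apply the Cauchy--Schwarz inequality to the play counts of the admitted items. On $\cE$, this gives
\[
\sum_{t=1}^nR_t\le\frac{2K\iota}\eta+K+|S_n|+2(c+1)\sqrt{\iota Kn|S_n|}.
\]
By Lemma~\ref{lem:size}, $\E|S_n|=O(B(d/\epsilon)^\beta)=O(Kn\epsilon^2/d^2)$. Taking expectations and using Jensen's inequality completes the proof.
\end{proof}

\end{document}
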